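# On Myopic Sensing for Two-Channel Opportunistic Access: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses one of two independent, statistically identical Gilbert–Elliott channels in each slot and earns a unit reward when that channel is good. Zhao, Krishnamachari, and Liu proved that, with error-free sensing, the myopic policy is optimal for all transition probabilities, initial beliefs, and finite horizons. We derive this theorem from one identity: the expected distance between the two belief values does not depend on the policy. The proof uses no induction, no auxiliary system, and no description of the myopic policy beyond its definition, and it treats positive and negative correlation together. The identity also gives the value function in closed form. A variant proves two-channel optimality under sensing errors, for every initial belief, when the false alarm probability satisfies the bound of Zhao and Krishnamachari.

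## I. Introduction

### A. Two-Channel Opportunistic Access

In opportunistic access, a user looks for a usable channel among several whose quality changes over time. In the Gilbert–Elliott model [1], each channel is a Markov chain with a good state $1$, a bad state $0$, and transition probabilities $\{p_{ij}\}$. Only one channel can be sensed per slot, so each choice determines both the present reward and the information available later. This is a restless bandit problem [2].

The myopic policy disregards the value of information and senses the channel most likely to be good. Zhao, Krishnamachari, and Liu [3, Theorem 2] showed that this loses nothing when there are two independent, identical channels and sensing is error-free. The purpose of this paper is to give a simpler proof of their theorem.

### B. Contribution

*1) Structure of the Belief Gap:* Observing one of two bits shows either that their difference is nonnegative or that it is nonpositive. The absolute value of the difference therefore commutes with conditional expectation. For two channels sensed without error, it follows that the expected distance between the two beliefs is the same under every policy (Theorem 1).

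*2) Optimality of Myopic Sensing:* The larger of two numbers is their average plus half their distance. No policy can change the expected average of the two beliefs, and by Theorem 1 none can change their expected distance. The myopic policy is thus optimal in each slot separately (Theorem 2). Appendices A and B contain the whole proof, which relies on no cited result.

*3) Performance and Sensing Errors:* The proof also computes the two-channel value function (Corollary 1). With sensing errors, the identity becomes a scalar recursion. This recursion gives two-channel optimality under a bound on the false alarm probability (Theorem 3).

### C. Related Work

The proof in [3] first establishes a round-robin structure for the myopic policy, by induction and separately for the two signs of $p_{11}-p_{01}$. It then compares conditional value functions and concludes by backward induction.

Two later arguments are closer to ours. Murugesan, Schniter, and Shroff [4, Proposition 2 and Corollary 3] allow randomly delayed feedback. They identify the myopic action from the latest feedback, compute its expected reward, find that this reward does not depend on earlier actions, and finish by induction. That invariance is their observation, and we obtain it by a shorter route. Johnston, Keslassy, and Modiano [5] prove a related two-channel invariance in a model where probing and transmission may use different channels.

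The shortest earlier proof we know is due to Liu and Zhao [6], and it covers sensing $N-1$ out of $N$ channels. They introduce a second system in which a genie reveals all channel states after each slot. The argument has three steps: the second system bounds the first, the myopic policy is optimal in the second, and the two systems rank the channels alike. The last step is stated there as an observation. Checking it amounts to determining which channels the myopic policy prefers.

Our proof rests on the same elementary property of binary states as [4] and [6]. It replaces their steps by the evaluation of one expectation, so there is no second control problem to solve, no ranking to determine, and no matching of decisions. Since the argument of [6] is already brief, the saving is in ingredients more than in length. The difference matters under sensing errors, where the genie bound is generally not attained but our calculation still applies. Two-channel optimality in that model is due to Zhao and Krishnamachari [7].

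Ahmad, Liu, Javidi, Zhao, and Krishnamachari [8] proved optimality under error-free sensing for any number of channels when $p_{11}\ge p_{01}$, and for three channels when $p_{11}<p_{01}$. We do not revisit these results, or the results of [3] for more than two channels.

## II. Problem Formulation

Let $\mathbf S(t)=[S_1(t),S_2(t)]\in\{0,1\}^2$ be the channel states in slot $t$. The channels are independent Markov chains with common transition probabilities $p_{01},p_{11}\in[0,1]$, and sensing does not affect them. With $\lambda\triangleq p_{11}-p_{01}$, we have

$$
\mathbb E[S_i(t+1)\mid \mathbf S(1),\dots,\mathbf S(t)]=p_{01}+\lambda S_i(t). \tag{1}
$$

In slot $t=1,\dots,T$, the user selects a channel $a(t)\in\{1,2\}$, observes its state, and receives the reward $R(t)=S_{a(t)}(t)$. The history $H(t)$ consists of the actions and observations before slot $t$, together with a random seed independent of the channels. A sensing policy chooses $a(t)$ as a function of $H(t)$. Randomized and history-dependent policies are thus allowed.

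The belief vector $\Omega(t)=[\omega_1(t),\omega_2(t)]$ is defined by

$$
\omega_i(t)\triangleq\mathbb E[S_i(t)\mid H(t)].
$$

Its initial value $\Omega(1)\in[0,1]^2$ is arbitrary and specifies the law of $\mathbf S(1)$. We also write

$$
m_i(t)\triangleq\mathbb E[S_i(t)],\qquad d(t)\triangleq\Pr[S_1(t)\ne S_2(t)].
$$

These quantities are determined by the channels alone and do not depend on the policy.

## III. Optimal Policy vs. Myopic Policy

### A. Value Function and Optimal Policy

The value $V_t(\Omega)$ is the largest expected total reward over slots $t,\dots,T$ when the belief in slot $t$ is $\Omega$. After relabeling the slots, this is the problem of Section II with initial belief $\Omega$ and horizon $T-t+1$. A policy is optimal if it attains $V_1(\Omega(1))$.

### B. Myopic Policy

The action in slot $t$ is *myopic* if

$$
\omega_{a(t)}(t)=\max\{\omega_1(t),\omega_2(t)\}.
$$

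The myopic policy takes such an action in every slot, with ties broken in any way. Its expected total reward from slot $t$ and belief $\Omega$ is denoted by $\hat V_t(\Omega)$.

## IV. Structure of the Belief Gap

We call $|\omega_1(t)-\omega_2(t)|$ the belief gap. A policy can influence its distribution but not its mean.

**Theorem 1** (*Invariance of the Mean Belief Gap*). In the two-channel model of Section II, every policy satisfies, for $1\le t<T$,

$$
\mathbb E\,|\omega_1(t+1)-\omega_2(t+1)|=|\lambda|\,d(t). \tag{2}
$$

*Proof:* See Appendix A.

## V. Optimality of Myopic Sensing

Define the policy-independent numbers

$$
r(1)\triangleq\max\{\omega_1(1),\omega_2(1)\},\qquad
r(t)\triangleq\frac{m_1(t)+m_2(t)+|\lambda|\,d(t-1)}{2}\quad(t\ge2). \tag{3}
$$

**Theorem 2** (*Optimality of Myopic Sensing*). In the two-channel model of Section II, every policy satisfies $\mathbb E[R(t)]\le r(t)$ in every slot $t$, with equality if and only if $a(t)$ is myopic with probability one. In particular,

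$$
\hat V_t(\Omega)=V_t(\Omega)\quad\text{for all } 1\le t\le T \text{ and all }\Omega\in[0,1]^2.
$$

*Proof:* See Appendix B.

The last assertion is Theorem 2 of [3]. Because the comparison holds slot by slot, it also gives optimality for discounted and long-run average rewards. The equality condition gives a converse: over a finite horizon, every optimal policy acts myopically with probability one.

## VI. Performance of Myopic Sensing

**Corollary 1.** In the two-channel model of Section II, $V_1(\Omega(1))=\sum_{t=1}^T r(t)$. If $|\lambda|<1$, the steady-state throughput is

$$
U\triangleq\lim_{T\to\infty}\frac{\hat V_1(\Omega(1))}{T}
=\omega_o+|\lambda|\,\omega_o(1-\omega_o),
\qquad \omega_o\triangleq\frac{p_{01}}{p_{01}+p_{10}}. \tag{4}
$$

*Proof:* The first claim follows from Theorem 2. For $|\lambda|<1$, equation (1) gives
$$m_i(t)=\omega_o+\lambda^{t-1}(\omega_i(1)-\omega_o)\to\omega_o.$$
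By independence,
$$d(t)=m_1(t)+m_2(t)-2m_1(t)m_2(t)\to2\omega_o(1-\omega_o).$$
Hence $r(t)$ converges to the right side of (4). ∎

This throughput was computed in [3, Theorem 3] from a countable-state Markov chain, with one expression for each sign of $\lambda$. A simple closed form was obtained in [4] through a genie-aided system.

## VII. Myopic Sensing with Errors

We now turn to the model of [7], in which a good channel is missed with false alarm probability $\epsilon\in[0,1]$. The observation and the reward in slot $t$ are both the acknowledgement

$$
K(t)=S_{a(t)}(t)Z(t),
$$

where the $Z(t)$ are i.i.d. Bernoulli$(1-\epsilon)$ variables, independent of the channels and the seed. Histories, beliefs, and myopic actions are defined as before, using these observations. Let $p_-\triangleq\min\{p_{01},p_{11}\}$ and $p_+\triangleq\max\{p_{01},p_{11}\}$.

**Theorem 3** (*Optimality under Sensing Errors*). For two independent, identical channels, suppose that

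$$
\epsilon\,p_+(1-p_-)\le p_-(1-p_+). \tag{5}
$$

Then the myopic policy maximizes $\mathbb E\big[\sum_{t=1}^T K(t)\big]$ for every horizon $T$ and every $\Omega(1)\in[0,1]^2$. If also $|\lambda|<1$, its steady-state throughput is

$$
(1-\epsilon)\left(\omega_o+\frac{1-\epsilon}{1+\epsilon|\lambda|}\,|\lambda|\,\omega_o(1-\omega_o)\right). \tag{6}
$$

*Proof:* See Appendix C.

Optimality is proved in [7, Theorem 2] under the strict form of (5), for initial beliefs in $[p_-,p_+]$.

A user who is told both states after each slot has throughput $(1-\epsilon)U$, with $U$ as in (4). This exceeds (6) whenever $\epsilon$, $|\lambda|$, and $\omega_o$ all lie in $(0,1)$. Theorem 3 therefore cannot be proved by matching the genie bound.

## VIII. Conclusion and Future Work

For two independent, identical channels sensed without error, no policy can change the expected sum or the expected gap of the beliefs. The optimality of myopic sensing and its performance both follow from this fact.

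Under sensing errors, condition (5) serves only to remove one nonlinear term from the recursion for the gap. It would be of interest to know whether that term can be controlled for larger false alarm probabilities.

## Appendix A: Proof of Theorem 1

Let $D(t)\triangleq S_1(t)-S_2(t)$. The history $H(t+1)$ is a function of the seed and $\mathbf S(1),\dots,\mathbf S(t)$, so (1) and the tower rule give

$$
\omega_1(t+1)-\omega_2(t+1)=\lambda\,\mathbb E[D(t)\mid H(t+1)]. \tag{7}
$$

This history reveals one of the bits $S_1(t),S_2(t)$. If it shows $S_1(t)=1$ or $S_2(t)=0$, then $D(t)\ge0$. Otherwise $D(t)\le0$. Since $D(t)$ cannot take both signs given $H(t+1)$,

$$
|\omega_1(t+1)-\omega_2(t+1)|=|\lambda|\;\mathbb E\big[\,|D(t)|\;\big|\;H(t+1)\big].
$$

Taking expectations gives (2), because $\mathbb E|D(t)|=d(t)$. ∎

## Appendix B: Proof of Theorem 2

The action $a(t)$ is determined by $H(t)$, so

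$$
\mathbb E[R(t)]=\mathbb E[\omega_{a(t)}(t)]
\le\mathbb E\big[\max_i\omega_i(t)\big]
=\tfrac12\,\mathbb E\big[\omega_1(t)+\omega_2(t)+|\omega_1(t)-\omega_2(t)|\big]
=r(t).
$$

The last step holds by definition for $t=1$. For $t\ge2$ it follows from $\mathbb E[\omega_i(t)]=m_i(t)$ and (2). The inequality is an equality exactly when $a(t)$ is myopic with probability one.

Summing over $t$ gives $\hat V_1=V_1$. The horizon and the initial belief are arbitrary, so $\hat V_t(\Omega)=V_t(\Omega)$ for all $t$ and $\Omega$. ∎

## Appendix C: Proof of Theorem 3

Fix a policy. In slot $t$, let $a$ be the sensed channel and $b$ the other one. The two states are conditionally independent given $H(t)$, since the likelihood of the history is a product of factors that each involve one channel. Hence

$$
x_t\triangleq\omega_a(t)(1-\omega_b(t)),\qquad y_t\triangleq(1-\omega_a(t))\,\omega_b(t)
$$

are the conditional probabilities that $S_a(t)-S_b(t)$ equals $1$ and $-1$, respectively. In particular, $\mathbb E[x_t+y_t]=d(t)$. With $g_t\triangleq\mathbb E[x_t-y_t]=\mathbb E[\omega_a(t)-\omega_b(t)]$, we have

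$$
\mathbb E[K(t)]=\tfrac12(1-\epsilon)\big(m_1(t)+m_2(t)+g_t\big). \tag{8}
$$

It thus suffices to show that the myopic policy maximizes $\sum_t g_t$.

The two possible observations contribute

$$
\begin{aligned}
\mathbb E\big[(S_a(t)-S_b(t))\mathbf 1_{\{K(t)=1\}}\mid H(t)\big]&=(1-\epsilon)x_t,\\
\mathbb E\big[(S_a(t)-S_b(t))\mathbf 1_{\{K(t)=0\}}\mid H(t)\big]&=\epsilon x_t-y_t.
\end{aligned}
$$

Equation (7) remains valid because the noise is independent of the channels. Put $h_t\triangleq\mathbb E[(\epsilon x_t-y_t)^+]$. Using $|u|=-u+2u^+$, we obtain

$$
\begin{aligned}
g_{t+1}&\le\mathbb E\,|\omega_1(t+1)-\omega_2(t+1)|\\
&=|\lambda|\,\mathbb E\big[(1-\epsilon)x_t+|\epsilon x_t-y_t|\big]\\
&=|\lambda|\big((1-\epsilon)d(t)-\epsilon g_t+2h_t\big).
\end{aligned}\tag{9}
$$

Equality holds for the myopic policy, whose quantities we mark with a hat.

For $t\ge2$, both beliefs lie in $[p_-,p_+]$ by (1). Condition (5) then gives $\epsilon x_t\le y_t$, so $h_t=0$ under every policy. In slot $1$, changing the action exchanges $x_1$ and $y_1$, and the myopic action has $x_1\ge y_1$. Hence $\hat h_1\ge h_1$.

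Let $c\triangleq\epsilon|\lambda|\in[0,1]$. Subtracting (9) from its myopic counterpart yields

$$
\hat g_{t+1}-g_{t+1}\ge-c\,(\hat g_t-g_t).
$$

The partial sums $G_t\triangleq\sum_{s=1}^t(\hat g_s-g_s)$ therefore satisfy

$$
G_0=0,\qquad G_1\ge0,\qquad G_{t+1}\ge(1-c)G_t+c\,G_{t-1}.
$$

By induction $G_T\ge0$, which proves optimality.

If $|\lambda|<1$, then $c<1$ and $d(t)\to2\omega_o(1-\omega_o)$. Equality in (9) gives

$$
\hat g_t\to\frac{2|\lambda|(1-\epsilon)\,\omega_o(1-\omega_o)}{1+c},
$$

and (6) follows from (8). ∎

## References

[1] E. N. Gilbert, "Capacity of a burst-noise channel," *Bell Syst. Tech. J.*, vol. 39, pp. 1253–1265, 1960.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[3] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, vol. 7, 2008. arXiv:0712.0035.

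[4] S. Murugesan, P. Schniter, and N. B. Shroff, "Multiuser scheduling in a Markov-modeled downlink using randomly delayed ARQ feedback," *IEEE Trans. Inf. Theory*, vol. 58, 2012. arXiv:1002.3312.

[5] M. Johnston, I. Keslassy, and E. Modiano, "Channel probing in opportunistic communication systems," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[6] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, 2010. arXiv:0810.4658.

[7] Q. Zhao and B. Krishnamachari, "Structure and optimality of the myopic policy in opportunistic access with noisy observations," arXiv:0802.1379, 2008.

[8] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, pp. 4040–4050, 2009. arXiv:0811.0637.
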